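\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\R}{\mathbb{R}}
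\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}_1}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Beyond a Single Neuron: Near-Optimal Sample Complexity of the Straight-Through Estimator for Fully Connected Binary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The straight-through estimator (STE) is the standard tool for training networks with binary weights and activations, but guarantees that it recovers a planted binary network have been limited to one hidden neuron or filter. We prove such a guarantee for fully connected two-layer networks with $k$ hidden neurons. The student has exactly $k$ binary neurons and starts from a random initialization. It is trained by the full-batch clipped STE, while its output weights and a linear shortcut are refitted by ridge regression. Suppose that the teacher's neurons are incoherent and its output weights are separated by $1/\mathrm{poly}(k)$. Then $\mathrm{poly}(k)\,n\log n$ samples in dimension $n$ suffice for the last iterate to match every binary weight of the teacher and to stay there forever, even under label noise. The dependence on $n$ is optimal up to the logarithm, the width may grow as a power of $n$, and the inputs need not be Gaussian. For Gaussian inputs and nearly orthogonal neurons, polynomially many samples suffice without any separation. Finally, we show that the choice of surrogate derivative is decisive. With fixed backward weights, the identity and ReLU STEs, which succeed for one neuron, cannot recover even two neurons from infinitely many samples.
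\end{abstract}

\medskip
\noindent\textbf{Keywords.} quantization, straight-through estimator, teacher--student networks, sample complexity

\medskip
\noindent\textbf{MSC codes.} 68T07, 68Q32, 90C26

\section{Introduction}

Restricting the weights and activations of a neural network to one bit makes inference cheap, but it makes the training loss piecewise constant. Quantization-aware training keeps a real latent variable behind each binary weight and updates it with the straight-through estimator (STE), which substitutes a surrogate for the derivative of every quantizer \cite{bengio,binaryconnect}. Successful recipes for binary networks use a \emph{clipped} surrogate, which vanishes on large pre-activations \cite{hubara}, and add real-valued shortcuts around the binary layers \cite{bireal}.

The recovery theory of the STE concerns a much simpler model, in which a single filter is applied to independent Gaussian patches \cite{yin,long23,jxy}. For this model Jeong, Xin and Yin \cite{jxy} obtained the first finite-sample bounds. With a known second layer, $O(n^2)$ samples suffice to recover an $n$-dimensional binary filter from the averaged iterates. With $O(n^4)$ samples the iterates visit the filter infinitely often, although label noise can also make them leave it infinitely often. The analysis rests on the fact that the expected STE-gradient is a multiple of $\w-\w^*$, so that every wrong bit is pushed toward its correct value from the first step on.

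This fact fails as soon as a layer has two different neurons. The hidden neurons must then \emph{specialize}: each has to select one teacher neuron, and no two may select the same one. At a random initialization the expected update points toward the same mixture of teacher neurons for all of them. Specialization is difficult to prove even for smooth networks with real weights, and here the update is not the gradient of the loss and the weights move by discontinuous flips. Whether the STE can learn several distinct binary features, and from how many samples, is therefore a basic question that the single-filter theory leaves open.

\subsection{Contributions}
We answer this question for incoherent two-layer teachers. To our knowledge, these are the first guarantees that the STE recovers a binary network with more than one hidden neuron.
\begin{itemize}
\item We prove global convergence of the clipped STE for a student of the same width $k$ as the teacher, with unknown second layer. For separated output weights, $\mathrm{poly}(k)\,n\log n$ samples suffice, and the same samples are reused at every step (Theorem~\ref{thm:main}). Every method needs $\Omega(n)$ samples.
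\item The convergence is exact and permanent. After polynomially many steps the last iterate equals the teacher's binary weights and never changes again, also under label noise.
\item The theorem holds for all inputs with i.i.d.\ symmetric sub-Gaussian entries of unit variance. This includes the normalized uniform and Bernoulli data studied experimentally in \cite{jxy}.
\item For Gaussian inputs and nearly orthogonal neurons, we remove the separation assumption at the price of a polynomial sample size (Theorem~\ref{thm:ties}). This covers teachers in which both layers are binary.
\item We prove that the identity and ReLU STEs with fixed backward weights obey a conservation law that prevents specialization at any polynomial width (Theorem~\ref{thm:fail}). In particular, the direct multi-neuron version of the algorithm in \cite{jxy} fails with infinite data.
\end{itemize}

\paragraph{Notations.} We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms \cite{vershynin}. Binary vectors lie in $\Q=\{\pm1/\sqrt n\}^n$, and the weight quantizer is $\mathcal Q(\x)=\sign(\x)/\sqrt n$ with $\sign(0)=1$. For $\x\in\R^n$ we use the \emph{rescaled coordinates}
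\[
\x[j]:=\sqrt n\,x_j ,
\]
and $O_\infty(\epsilon)$ denotes a vector whose rescaled coordinates are all $O(\epsilon)$. The Hamming distance is $d_H$, so $\inner{\bu,\w}=1-2d_H(\bu,\w)/n$ on $\Q$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the surrogate $\varphi$ and the constant $K_z$ introduced below.

\section{Background and Related Work}

\paragraph{Straight-Through Estimator.} The closest work is \cite{jxy}, which follows the population analyses \cite{yin,long23} of the single-filter model. The role of the surrogate was first studied rigorously in \cite{yin}. Networks with many quantized activations and real weights are treated in \cite{long21,ying}, where the goal is classification. The high-dimensional dynamics of a quantized linear model are described in \cite{ichikawa}. Eamaz \cite{eamaz} proves that wide deep networks with rounded activations reach zero training loss, and bounds the average loss under weight quantization in a regime where few hidden weights flip. In our setting about half of all binary weights must flip.

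\paragraph{Teacher--Student Networks.} Specialization has long been studied in statistical physics \cite{saad,aubin}. For real weights, near-linear sample complexity is known when gradient descent is started from a tensor decomposition \cite{zhong}. For random initialization, the slow search phase of one neuron was analyzed in \cite{bagj}, and sums of many neurons in \cite{oko,ren}. We borrow a central picture from this literature: student--teacher overlaps race toward a blow-up, and each winner removes one student and one teacher from the race. This is the sequential elimination of Ben Arous, Gerbelot and Piccolo \cite{bgp} and the automatic deflation of Ren, Nichani, Wu and Lee \cite{ren}; see also \cite{grwz}. The theorem in \cite{ren} concerns online SGD with an even differentiable activation, orthonormal teachers and order $k\log k$ students, and its sample size is at least cubic in $n$.

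Removing the linear part of the target is also a known device \cite{glm,dls,zhouge}, as is solving exactly for the linear parameters \cite{golub,marion}. We remove the linear part only up to a small remainder. The remainder drives the race at a speed independent of $n$, which makes a near-linear sample size possible.

\paragraph{1-bit Compressed Sensing.} Our concentration bound is in the spirit of the restricted approximate invertibility conditions of \cite{friedlander,matsumoto}, which were brought to the STE in \cite{jxy}. The bound in \cite{jxy} controls every coordinate of the error uniformly over $\Q$. Ours controls sums over sets of coordinates and improves as the iterate approaches the teacher.

\section{Problem Setup}

Let $\theta(x)=\1_{\{x>0\}}-\1_{\{x<0\}}$ be the binary activation. We observe $N$ independent samples $(\z_i,y_i)$ of
\begin{equation}\label{eq:teacher}
y=\sum_{b=1}^k v_b^*\,\theta(\z^\top\w_b^*)+\xi,\qquad \w_1^*,\dots,\w_k^*\in\Q .
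\end{equation}
Both $\W^*=(\w_1^*,\dots,\w_k^*)\in\R^{n\times k}$ and $\bv^*$ are unknown. Since $\theta$ is odd, the signs of the output weights can be absorbed into $\W^*$, and we normalize so that $0<v_b^*\le1$. The \emph{coherence} of the teacher is $\mu=\max_{b\ne b'}|\inner{\w_b^*,\w_{b'}^*}|$.

\begin{assumption}[Input Data]\label{as:data}
The entries of $\z\in\R^n$ are i.i.d.\ and symmetric, with variance $1$ and sub-Gaussian norm at most $K_z$.
\end{assumption}

\begin{assumption}[Label Noise]\label{as:noise}
The noise $\xi$ is independent of $\z$, has mean zero, and satisfies $\|\xi\|_{\psi_2}\le K_\xi$.
\end{assumption}

The student has $k$ binary neurons and a linear shortcut:
\begin{equation}\label{eq:student}
f(\z)=\sum_{a=1}^k v_a\,\theta(\z^\top\w_a)+\bb^\top\z,\qquad \W\in\Q^k,\quad \bv\in\R^k,\quad \bb\in\R^n .
\end{equation}
It is trained on the squared loss, with weight decay on the real parameters:
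\[
L(\W,\bv,\bb)=\frac1{2N}\sum_{i=1}^N\bigl(f(\z_i)-y_i\bigr)^2+\frac\lambda2\|\bv\|^2+\frac{\lambda^2}2\|\bb\|^2,\qquad 0<\lambda\le\tfrac12 .
\]

\subsection{STE-Gradient Method}

Replacing $\theta'$ by a surrogate $\varphi$ in the chain rule gives the STE-gradient
\begin{equation}\label{eq:h}
\tilde\nabla_{\w_a}L=-v_a\h_a,\qquad \h_a=\frac1N\sum_{i=1}^N\bigl(y_i-f(\z_i)\bigr)\,\varphi(\z_i^\top\w_a)\,\z_i .
\end{equation}

\begin{assumption}[Clipped Surrogate]\label{as:phi}
The function $\varphi$ is even, nonincreasing on $[0,\infty)$, and zero outside $[-1,1]$. Moreover, $\varphi(0)>0$ and $\varphi(0)-\varphi(x)=O(|x|)$.
\end{assumption}

Examples are the clipped identity STE $\varphi=\1_{[-1,1]}$ of \cite{hubara} and the triangular surrogate of \cite{bireal}.

For fixed $\W$, minimizing $L$ over $(\bv,\bb)$ is a ridge regression, which we solve at every step. A neuron that has not yet specialized receives an output weight close to zero, and the factor $v_a$ in \eqref{eq:h} would nearly stop it. We therefore replace this factor by a \emph{backward weight} $\omega_a$, given by either one of the rules
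\begin{equation}\label{eq:omega}
\omega_a=\max\{v_a,\lambda\}\qquad\text{or}\qquad \omega_a=1 .
\end{equation}
The first rule is the chain rule with a small floor. The second passes straight through the scaled quantizer $v_a\theta(\cdot)$, as in \cite{lsq}. Theorems~\ref{thm:main} and~\ref{thm:ties} hold for both.

\begin{algorithm}[h]
\caption{STE-based training of a fully connected binary network.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} weight decay $\lambda$, step size $\eta>0$.
\STATE {\bfseries Initialize:} $\x_a^0=\sigma_a\bz_a$ for $a\in[k]$, where $\sigma_a=1+a/k$ and the $\bz_a[j]$ are i.i.d.\ uniform on $[-1,1]$.
\FOR{$t=0,1,2,\dots$}
\STATE $\w_a^t=\mathcal Q(\x_a^t)$ for all $a$ \hfill $\triangleright$ binarize
\STATE $(\bv^t,\bb^t)=\arg\min_{\bv,\bb}L(\W^t,\bv,\bb)$ \hfill $\triangleright$ ridge regression
\STATE $\x_a^{t+1}=\x_a^t+\eta\,\omega_a^t\,\h_a^t$ for all $a$ \hfill $\triangleright$ STE step from \eqref{eq:h} and \eqref{eq:omega}
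\ENDFOR
\end{algorithmic}
\end{algorithm}

All neurons are updated simultaneously, and their initial scales differ by at most a factor of two. The algorithm uses no restarts, pruning, averaging or fresh samples.

\section{Main Results}

\subsection{Last-Iterate Convergence with Near-Linear Sample Size}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:phi} there is a constant $C$ with the following property. Order the teacher's neurons by their output weights, put $v_{k+1}^*=0$, and suppose that $v_b^*-v_{b+1}^*\ge\Gamma>0$ for all $b\in[k]$. Let $\lambda\le(\Gamma/2)^C$ and $\eta\le\lambda^2$. If
\[
\mu\le\lambda,\qquad n\ge\lambda^{-C},\qquad N\ge\lambda^{-C}(1+K_\xi^2)\,n\log n,
\]
then with probability at least $1-2/n$ the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:goal}
\w_a^t=\w_a^*\quad\text{and}\quad |v_a^t-v_a^*|\le C\lambda\qquad\text{for all } a\in[k]\text{ and all } t\ge\frac n{\eta\lambda^3}.
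\end{equation}
\end{theorem}

For example, let $\W^*$ be uniformly random and let the $v_b^*$ be independent and uniform on $[0,1]$. With probability at least $0.99$ one may take $\Gamma=1/(100k^2)$. For large $n$ and all widths $k\le n^c$, Theorem~\ref{thm:main} then gives exact recovery from $\mathrm{poly}(k)(1+K_\xi^2)\,n\log n$ samples in $\mathrm{poly}(k)\,n$ steps. The shortcut is needed only during training. After it is deleted, the student is uniformly within $Ck\lambda$ of the teacher.

The permanence in \eqref{eq:goal} contrasts with the oscillations proved in \cite{jxy} and observed in \cite{nagel}. It comes from the weight decay on $\bv$. A fraction of order $\lambda$ of every teacher neuron stays in the residual, and this keeps pushing each latent weight away from zero.

\begin{rmk}[Optimality]
Suppose that $\xi=0$ and that $\bv^*$ is known. Given the inputs, the labels take at most $2^{kN}$ values, while at least $2^{nk-1}$ matrices $\W^*$ satisfy $\mu\le\lambda$. An estimator that recovers each of these with probability at least $1/2$ therefore needs $N\ge n-2$.
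\end{rmk}

\subsection{Last-Iterate Convergence without Separation}

When output weights coincide, the symmetry between teacher neurons has to be broken by the initial overlaps, which are of order $n^{-1/2}$. The same algorithm succeeds with a smaller weight decay and more samples.

\begin{theorem}\label{thm:ties}
Let $\z\sim\mathcal N(0,\I_n)$, and let Assumptions~\ref{as:noise} and~\ref{as:phi} hold. There are constants $c,C$ with the following property. Let $n\ge C$, $\lambda=n^{-1/2}$ and $\eta\le\lambda^2$. If
\[
k\le n^c,\qquad \min_b v_b^*\ge n^{-c},\qquad \mu\le n^{c-1/2},\qquad N\ge(1+K_\xi^2)\,n^C,
\]
then with probability at least $1-n^{-c}$, statement \eqref{eq:goal} holds after a relabeling of the teacher's neurons.
\end{theorem}

A uniformly random $\W^*$ meets the coherence condition with high probability.

\subsection{Failure of the Identity and ReLU STEs}

\begin{theorem}\label{thm:fail}
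Let $k\ge2$ and $\mu\le1/10$. Consider a student \eqref{eq:student} of any width $k'\ge2$, trained by $\x_a^{t+1}=\x_a^t+\eta_t\omega_a\h_a^t$ with deterministic constants $\omega_a\ne0$ and arbitrary sequences $\eta_t$, $\bv^t$, $\bb^t$. Let the initial latent weights be independent, continuous and symmetric. Suppose that either
\begin{enumerate}
\item[(a)] $\varphi\equiv1$, and $\h_a^t$ is computed from any sample or from the population; or
\item[(b)] $\varphi=\1_{[0,\infty)}$, and $\h_a^t$ is computed from the population, with Gaussian inputs and Assumption~\ref{as:noise}.
\end{enumerate}
Then with probability at least $1-4(kk')^2e^{-cn}$, for all $t$, all $a\ne a'$, all $b\ne b'$ and all choices of signs,
\[
d_H(\w_a^t,\pm\w_b^*)+d_H(\w_{a'}^t,\pm\w_{b'}^*)\ge n/5 .
\]
\end{theorem}

Thus two teacher neurons are never simultaneously matched in more than $90\%$ of their bits. Case (b) with $\bv^t=\bv^*$, $\bb^t=0$ and $\omega_a=v_a^*$ is the multi-neuron version of the algorithm in \cite{jxy}, run on infinite data. Case (a) includes Algorithm~\ref{alg} with $\omega_a=1$. For that algorithm, clipping the surrogate from $1$ to $\1_{[-1,1]}$ turns failure at every sample size into exact recovery at a near-optimal one.

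\section{Proof Ideas}

This section explains the mechanism and proves the three theorems in full, using four lemmas that are proved in the appendix. We first compare the empirical update with its Gaussian population version, then compute the latter, and finally analyze the resulting dynamics deterministically.

\subsection{Concentration Bound for the STE-Gradient}

For $\w\in\Q$ put $\theta_{\w}(\z)=\theta(\z^\top\w)$ and $\bp_{\w}(\z)=\varphi(\z^\top\w)\z$. Let $\Z\in\R^{N\times n}$ be the data matrix. For functions $g,g'$ of $(\z,\xi)$ with sample values $\boldsymbol g,\boldsymbol g'\in\R^N$, define
\[
[g,g']_N=\frac1N\,\boldsymbol g^\top\Bigl(\I+\frac{\Z\Z^\top}{N\lambda^2}\Bigr)^{-1}\boldsymbol g',\qquad
[g,g']=\E[gg']-\frac{\inner{\E[g\z],\E[g'\z]}}{1+\lambda^2}.
\]
Both brackets are positive semidefinite, and we apply them entrywise to vector-valued functions. Minimizing $L$ over $\bb$ multiplies the residual vector by the inverse matrix above. Hence the quantities $\bv(\W)$ and $\h_a(\W)$ in Algorithm~\ref{alg} are determined by
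\begin{equation}\label{eq:normal}
\lambda v_a=\Bigl[\theta_{\w_a},\,y-\sum_bv_b\theta_{\w_b}\Bigr]_N,\qquad
\h_a=\Bigl[\bp_{\w_a},\,y-\sum_bv_b\theta_{\w_b}\Bigr]_N .
\end{equation}
Define $\bar\bv(\W)$ and $\bar\h_a(\W)$ by the same equations, with the population bracket under \emph{Gaussian} inputs. Put
\[
\e_a(\W)=\h_a(\W)-\bar\h_a(\W),\qquad D(\W)=\max_a\min_b d_H(\w_a,\w_b^*).
\]
Let $\epsilon_n=0$ for Gaussian inputs and $\epsilon_n=n^{-1/48}$ otherwise.

\begin{theorem}\label{thm:conc}
Let Assumptions~\ref{as:data}--\ref{as:phi} hold, with $n\ge2$ and $k\le\min\{n,1/\lambda\}$. For a suitable constant $C$, put
\[
\varepsilon=\lambda^{-C}\Bigl((1+K_\xi)\sqrt{n\log n/N}+\epsilon_n\Bigr),
\]
and suppose that $\varepsilon\le1$. With probability at least $1-1/n$, for all $\W\in\Q^k$, $a\in[k]$ and $S\subseteq[n]$,
\begin{equation}\label{eq:conc}
|v_a(\W)-\bar v_a(\W)|\le\varepsilon,\qquad
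\sum_{j\in S}\bigl|\e_a(\W)[j]\bigr|\le\varepsilon\sqrt{|S|\,\bigl(|S|+D(\W)\bigr)} .
\end{equation}
\end{theorem}

The proof combines a universality estimate with a bound for a single bracket.

\begin{lemma}\label{lem:univ}
For all $\bu,\w\in\Q$, the number $\E[\theta_{\bu}\theta_{\w}]$ differs from its Gaussian value by $O(\epsilon_n)$. The vectors $\E[\theta_{\bu}\z]$, $\E[\theta_{\bu}\bp_{\w}]$ and $\E[(\z^\top\bu)\bp_{\w}]$ are $O_\infty(1)$ and differ from their Gaussian values by $O_\infty(\epsilon_n)$.
\end{lemma}

\begin{lemma}\label{lem:bracket}
Let $N\ge n$ and $1\le t\le N$. Fix $\bu\in\Q$ and a function $g(\z)$ with $\|g\|_{\psi_2}=O(1)$. Each of the following holds with probability at least $1-4e^{-t}$:
\begin{align*}
\bigl|[g,\theta_{\bu}]_N-[g,\theta_{\bu}]\bigr|&\le C\lambda^{-3}\Bigl(\sqrt{t/N}+\bigl(|\E[g\theta_{\bu}]|+|\E[g\,\z^\top\bu]|\bigr)\sqrt{n/N}\Bigr),\\
\bigl|[g,\xi]_N\bigr|&\le C\lambda^{-3}K_\xi\sqrt{t/N}.
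\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
For $l\in[n]$, consider the triples $(\bu,\w,\boldsymbol d)$ in which each of $\bu,\w\in\Q$ is within Hamming distance $l$ of some teacher neuron, and $\boldsymbol d$ is a unit vector with at most $l$ nonzero entries, all of equal magnitude. There are at most $n^{Cl}$ such triples. Apply Lemma~\ref{lem:bracket} to $g=\boldsymbol d^\top\bp_{\w}$ with $t=C'l\log n$. By Lemma~\ref{lem:univ}, the two expectations in that bound are $O(\sqrt{l/n})$. The deviations are therefore at most $C\lambda^{-3}(1+K_\xi)\sqrt{l\log n/N}$. Also apply Lemma~\ref{lem:bracket} to $g=\theta_{\w}$ with $t=C'n$, for all $\bu,\w\in\Q$. The condition $\varepsilon\le1$ ensures that $t\le N$. For large $C'$, all these bounds hold together with probability at least $1-1/n$.

For any vector $\e$ we have $\sum_{j\in S}|\e[j]|=\sqrt{n|S|}\,\boldsymbol d^\top\e$, for a vector $\boldsymbol d$ as above with support $S$. Take $l=\max\{|S|,D(\W)\}$ and use Lemma~\ref{lem:univ} to pass to Gaussian values. Put
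\[
\varepsilon_0=C\lambda^{-3}(1+K_\xi)\sqrt{n\log n/N}+C\epsilon_n .
\]
After \eqref{eq:normal} is expanded by linearity, every scalar bracket has error at most $\varepsilon_0$. The error of every vector bracket satisfies the second bound in \eqref{eq:conc} with $\varepsilon_0$ in place of $\varepsilon$.

The linear systems for $\bv$ and $\bar\bv$ have matrices that are at least $\lambda\I$. Hence $\|\bar\bv\|\le k^{3/2}/\lambda$ and
\[
\|\bv-\bar\bv\|\le\lambda^{-1}\bigl(2k^{3/2}+k\|\bar\bv\|\bigr)\varepsilon_0 .
\]
Substitute these bounds into the formula for $\h_a$. Since the Gaussian vector brackets are $O_\infty(1)$ and $k\le1/\lambda$, this gives \eqref{eq:conc}.
\end{proof}

\subsection{The Population Drift}

Let $K(\rho)=\frac2\pi(\arcsin\rho-\rho)$, so that $K(\rho)=O(|\rho|^3)$.

\begin{lemma}\label{lem:drift}
There are bounded functions $A,B$ on $[-1,1]$ and a constant $\alpha>0$, depending only on $\varphi$, and a number $\delta\asymp\lambda$, with the following properties. For Gaussian inputs, $\bu,\w\in\Q$ and $\rho=\inner{\bu,\w}$,
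\begin{equation}\label{eq:kernels}
[\theta_{\w},\theta_{\bu}]=K(\rho)+O(\delta^2|\rho|),\qquad
[\bp_{\w},\theta_{\bu}]=\cA(\rho)\,\bu-\bigl(B(\rho)+O(\delta^2|\rho|)\bigr)\w,
\end{equation}
where $\cA=A+\alpha\delta^2$, $A(\rho)=\alpha\rho^2+O(\rho^4)$, $A\ge0$ and $B(\rho)=O(|\rho|^3)$. Moreover, the function
\[
R(\rho)=B(\rho)+\bigl(A(1)-B(1)\bigr)\frac{K(\rho)}{K(1)+\lambda}
\]
satisfies
\begin{equation}\label{eq:speeds}
(A+R)(\rho)\ge c\rho^2,\qquad (A-R)(\rho)\ge c\min\{\rho^2,\lambda\}\qquad\text{for all }\rho\in[0,1].
\end{equation}
\end{lemma}

From now on we fix $\gamma\in(0,1/2]$ and assume that
\begin{equation}\label{eq:regime}
k\le1/\gamma,\qquad \min_bv_b^*\ge\gamma,\qquad \lambda\le\gamma^{C_0}.
\end{equation}
The letter $\Lambda$ denotes a quantity of the form $C\gamma^{-C}$, which may change from line to line but does not depend on $\lambda$ or on time. Only finitely many such quantities occur. We choose the constant $C_0$ last, so that $\Lambda\delta^{1/3}$ is as small as needed for each of them.

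Write $\rho_{ab}=\inner{\w_a,\w_b^*}$ and $q_{ab}=\inner{\w_a,\w_b}$. Coordinate $j$ of neuron $a$ is \emph{correct} if $\w_a[j]=\w_a^*[j]$, and \emph{wrong} otherwise.

\begin{cor}\label{cor:dec}
If $|\rho_{ab}|,|q_{ab}|\le\Lambda\delta$ for all $a\ne b$, then
\begin{align}
\bar v_a&=v_a^*\frac{K(\rho_{aa})}{K(1)+\lambda}+O(\delta^2|\rho_{aa}|+\Lambda\delta^3),\label{eq:vbar}\\
\bar\h_a&=v_a^*\bigl(\cA(\rho_{aa})\w_a^*-R(\rho_{aa})\w_a\bigr)+\sum_{b\ne a}\J_{ab}+O_\infty(\delta^2|\rho_{aa}|+\Lambda\delta^3),\label{eq:hbar}
\end{align}
where $\J_{ab}=v_b^*\cA(\rho_{ab})\w_b^*-\bar v_b\cA(q_{ab})\w_b=O_\infty(\Lambda\delta^2)$. In particular,
\begin{equation}\label{eq:coord}
\w_a^*[j]\,\bar\h_a[j]=O(\Lambda\delta^2)+
\begin{cases}
v_a^*(A-R)(\rho_{aa})&\text{if $j$ is correct},\\
v_a^*(A+R)(\rho_{aa})&\text{if $j$ is wrong}.
\end{cases}
\end{equation}
\end{cor}

\begin{proof}
By \eqref{eq:kernels}, the system for $\bar\bv$ has diagonal entries $K(1)+\lambda+O(\delta^2)$ and off-diagonal entries $O(\Lambda\delta^3)$. Its right-hand side is $v_a^*K(\rho_{aa})+O(\delta^2|\rho_{aa}|+\Lambda\delta^3)$. Diagonal dominance gives $\max_b|\bar v_b|=O(1)$, and then \eqref{eq:vbar}. Now insert \eqref{eq:kernels} into the formula for $\bar\h_a$. The contribution of student $a$ itself is $-\bar v_a(A(1)-B(1)+O(\delta^2))\w_a$, which accounts for the second term of $R$. The multiples of $\w_a$ coming from indices $b\ne a$ are $O_\infty(\Lambda\delta^3)$.
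\end{proof}

\subsection{Finite-Sample Convergence Analysis}

\paragraph{The race.} The uniform initialization makes the quantizer linear on average, since $\E\sign(\zeta+x)=x$ for $\zeta$ uniform on $[-1,1]$ and $|x|\le1$. Small overlaps therefore follow, approximately, the Riccati equation $\dot\rho_{ab}=\alpha v_b^*(\delta^2+\rho_{ab}^2)/\sigma_a$. Its solution blows up at time
\[
T_{ab}=\frac{\sigma_a}{\alpha\delta v_b^*}\arccot\frac{\rho_{ab}^0}{\delta},
\]
where $\arccot$ takes values in $(0,\pi)$. When an overlap blows up, \eqref{eq:speeds} moves every coordinate of that student toward that teacher. The ridge regression then removes the teacher from the residual, and the other students stop feeling it.

\paragraph{The discrete dynamics.} To justify this picture we compare each neuron with the reference vectors
\[
\tilde\w_a(\s)=\mathcal Q(\bz_a+\W^*\s),\qquad \s\in\R^k,\quad \|\s\|_1\le1 .
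\]

\begin{lemma}\label{lem:init}
Let $n\ge2$, $k\le n$ and $\chi=C\sqrt{k\log n/n}$. With probability at least $1-1/n$, the following hold for all $a,b$, all $a'\ne a$, all $\s,\s'$ in the unit $\ell_1$ ball and all $r\ge0$:
\begin{enumerate}
\item[(i)] at most $(2r+\chi^2)n$ indices $j$ satisfy $|(\bz_a+\W^*\s)[j]|\le r$;
\item[(ii)] $|\inner{\tilde\w_a(\s)-\W^*\s,\w_b^*}|\le\chi$ and $|\inner{\tilde\w_a(\s),\tilde\w_{a'}(\s')}-\inner{\W^*\s,\W^*\s'}|\le\chi$;
\item[(iii)] $|\inner{\tilde\w_a(\s)-\tilde\w_a(0)-\W^*\s,\w_b^*}|\le\chi\|\s\|_1^{1/2}+\chi^2$.
\end{enumerate}
\end{lemma}

The next theorem is deterministic and is the core of the analysis.

\begin{theorem}\label{thm:det}
Assume \eqref{eq:regime}, $\eta\le\lambda^2$ and $\mu\le\delta/\gamma$. Suppose that \eqref{eq:conc} holds with $\varepsilon\le\delta^9$, that the conclusions of Lemma~\ref{lem:init} hold with $\chi\le\delta/\gamma$, and that
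\begin{equation}\label{eq:race}
T_{ab}\ge(1+\gamma)\min\{T_{aa},T_{bb}\}\qquad\text{for all }a\ne b .
\end{equation}
Then \eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Put $\eta_a^t=\eta\omega_a^t$. Let $\eta_0=\eta\lambda$ under the first rule in \eqref{eq:omega}, and $\eta_0=\eta$ under the second. Then $\eta_a^t\ge\eta_0\ge\eta\lambda$. Also $\eta_a^t=\eta_0$ if $v_a^t\le\lambda$, and $\eta_a^t\le2\eta$ if $v_a^t\le2$.

Let $t_*=\lceil\delta^{-3/2}/\eta_0\rceil$ and $\e_a^t=\e_a(\W^t)$. Call $j\in[n]$ \emph{good} if
\[
2\eta\sum_{t<t_*}\sum_a|\e_a^t[j]|\le\delta^3 .
\]
By \eqref{eq:conc} with $S=[n]$, the average of the left side over $j$ is at most $Ck\eta t_*\varepsilon\le\delta^5$. So all but $\delta^2n$ coordinates are good.

Define the \emph{margins} $m_{aj}^t=\w_a^*[j]\,\x_a^t[j]/\sigma_a$, and note that $|m_{aj}^0|\le1$. A coordinate is correct if its margin is positive, and wrong if its margin is negative.

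We next define numbers $s_{ab}^t$ that record how far teacher $b$ has displaced student $a$. Start from $s_{ab}^0=0$, and let $t_a\le\infty$ be the first time at which $s_{aa}^t\ge\delta^{2/3}$. Set
\[
s_{ab}^{t+1}-s_{ab}^t=
\begin{cases}
\eta_0v_b^*\cA(\rho_{ab}^t)/\sigma_a&\text{if }t<\min\{t_a,t_b\},\\
\eta_a^tv_a^*(A+R)(\rho_{aa}^t)/\sigma_a&\text{if }b=a\text{ and }t\ge t_a,\\
0&\text{otherwise},
\end{cases}
\]
and write $\s_a^t=(s_{ab}^t)_{b\in[k]}$. Neuron $a$ is \emph{searching} at time $t$ if $t<t_a$. It is \emph{in transit} if $t\ge t_a$ and $s_{aa}^t<2$, and it is \emph{captured} if $s_{aa}^t\ge2$.

Let $r=20\delta/\gamma^3$. We claim that for all $t\le t_*$ and all $a$:
\begin{enumerate}
\item[(P1)] $0\le s_{ab}^t\le7\delta/\gamma^2$ for every $b\ne a$;
\item[(P2)] a good coordinate $j$ of $\w_a^t$ is correct if $m_{aj}^0+s_{aa}^t>r$, and wrong if $m_{aj}^0+s_{aa}^t<-r$.
\end{enumerate}
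Both hold at time $0$. In Steps 1--3 we assume them at times $0,\dots,t$, where $t<t_*$, and prove them at time $t+1$.

\medskip\noindent\textbf{Step 1: Consequences of the induction hypothesis.}
Let $l\le t$, and suppose that each $s_{aa}$ is nondecreasing up to time $l$. Put $\bar s=\min\{s_{aa}^l,1\}$, and let $\1_a$ be the $a$-th basis vector of $\R^k$. By (P2), the vectors $\w_a^l$ and $\tilde\w_a(\bar s\1_a)$ agree at every good $j$ with $|m_{aj}^0+\bar s|>r$. By Lemma~\ref{lem:init}(i) they differ in at most $\Lambda\delta n$ coordinates. Part (ii) now gives
\begin{equation}\label{eq:tube}
\rho_{aa}^l=\min\{s_{aa}^l,1\}+O(\Lambda\delta),\qquad |\rho_{ab}^l|,\,|q_{ab}^l|\le\Lambda\delta\quad(b\ne a).
\end{equation}
If $l\ge t_a$, then $\rho_{aa}^l\ge\bar s/2\ge\delta^{2/3}/2$, so the next increment of $s_{aa}$ is positive by \eqref{eq:speeds}. It is also positive if $l<t_a$. By induction on $l$, each $s_{aa}$ is nondecreasing up to time $t+1$, and \eqref{eq:tube} holds for all $l\le t$.

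Thus Corollary~\ref{cor:dec} applies at all times $l\le t$. In particular $v_a^l\le2$, so $\eta_a^l\le2\eta\le C\delta^2$. We record one fact about each phase.

If $a$ is searching, then $|\rho_{aa}^l|\le2\delta^{2/3}$. By \eqref{eq:vbar} and \eqref{eq:conc}, $|\bar v_a^l|+|v_a^l|\le C\delta^2$, and therefore $\eta_a^l=\eta_0$.

If $a$ is in transit, then $s_{aa}^{l+1}-s_{aa}^l\ge c\gamma\eta_a^l(s_{aa}^l)^2$ and $s_{aa}^{l+1}\le2s_{aa}^l$. Hence $1/s_{aa}^l-1/s_{aa}^{l+1}\ge c\gamma\eta_a^l$. Summing gives
\begin{equation}\label{eq:transit}
\sum_{l\le t:\ a\text{ in transit}}\eta_0\ \le\sum_{l\le t:\ a\text{ in transit}}\eta_a^l\ \le\ \Lambda\delta^{-2/3}.
\end{equation}

If $b$ is captured, then (P2) shows that all its good coordinates are correct. So $\rho_{bb}^l\ge1-2\delta^2$ and $|q_{ab}^l-\rho_{ab}^l|\le2\delta^2$. Since $K(1)-K(1-x)=O(\sqrt x)$, equation \eqref{eq:vbar} gives $\bar v_b^l=v_b^*+O(\delta)$. The two terms of $\J_{ab}$ therefore nearly cancel:
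\begin{equation}\label{eq:deflate}
|\J_{ab}^l[j]|\le\Lambda\delta^3\qquad\text{for all }a\ne b\text{ and all good }j .
\end{equation}

\medskip\noindent\textbf{Step 2: The search phase.}
We show that for $l\le\min\{t+1,t_a\}$ and every good $j$,
\begin{equation}\label{eq:search}
\x_a^l[j]/\sigma_a=(\bz_a+\W^*\s_a^l)[j]+O(\Lambda\delta^{4/3}).
\end{equation}
Sum the updates before time $l$, which all have step size $\eta_0$, and use \eqref{eq:hbar}. The terms not recorded in $\s_a^l$ are the following.
\begin{itemize}
\item The terms $R(\rho_{aa})$ and $\delta^2|\rho_{aa}|$ are at most $C|\rho_{aa}|\cA(\rho_{aa})\le C\delta^{2/3}\cA(\rho_{aa})$ in size. They contribute at most $\Lambda\delta^{2/3}s_{aa}^l\le\Lambda\delta^{4/3}$.
\item While $b\ne a$ is searching, the unrecorded part of $\J_{ab}$ is $\bar v_b\cA(q_{ab})\w_b=O_\infty(\Lambda\delta^4)$. While $b$ is captured, \eqref{eq:deflate} applies. These terms and the remainder $\Lambda\delta^3$ in \eqref{eq:hbar} contribute at most $\Lambda\delta^3\eta_0t_*\le\Lambda\delta^{3/2}$.
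\item While $b\ne a$ is in transit, $\J_{ab}=O_\infty(\Lambda\delta^2)$. By \eqref{eq:transit} this contributes at most $\Lambda\delta^{4/3}$.
\item The errors $\e_a$ contribute at most $\delta^3$, because $j$ is good.
\end{itemize}
This proves \eqref{eq:search}.

Now let $l\le t$ and $l<t_a$. By (P1), $\|\s_a^l\|_1\le2\delta^{2/3}$. By \eqref{eq:search} and Lemma~\ref{lem:init}(i), the vector $\w_a^l$ differs from $\tilde\w_a(\s_a^l)$ in at most $\Lambda\delta^{4/3}n$ coordinates. Part (iii) and $\mu,\chi\le\delta/\gamma$ then give
\[
\rho_{ab}^l=p_{ab}^l+O(\Lambda\delta^{4/3})\quad\text{for every }b,\qquad\text{where } p_{ab}^l:=\rho_{ab}^0+s_{ab}^l .
\]
One step changes $p_{ab}$ by $O(\delta^2)$, and the function $p\mapsto\sqrt{\delta^2+p^2}$ is $1$-Lipschitz and at least $\delta$. So for every $p\in[p_{ab}^l,p_{ab}^{l+1}]$,
\[
\cA(\rho_{ab}^l)=\alpha(\delta^2+p^2)\bigl(1+O(\Lambda\delta^{1/3})\bigr).
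\]
Put $\vartheta_{ab}^l=\arccot(p_{ab}^l/\delta)$. By the mean value theorem, each step before $\min\{t+1,t_a,t_b\}$ decreases $\vartheta_{ab}$ by $(1+O(\Lambda\delta^{1/3}))\,\alpha\delta\eta_0v_b^*/\sigma_a$. Therefore
\begin{equation}\label{eq:angle}
\vartheta_{ab}^l=\vartheta_{ab}^0\Bigl(1-\bigl(1+O(\Lambda\delta^{1/3})\bigr)\frac{\eta_0l}{T_{ab}}\Bigr)\qquad\text{for }l\le\min\{t+1,t_a,t_b\}.
\end{equation}
The angles are positive, so the case $b=a$ shows that for every $a$,
\begin{equation}\label{eq:exit}
\eta_0\min\{t+1,t_a\}\le(1+\Lambda\delta^{1/3})\,T_{aa}\le\Lambda/\delta .
\end{equation}

Let $b\ne a$ and $l=\min\{t+1,t_a,t_b\}$. Apply \eqref{eq:exit} to both $a$ and $b$, and use \eqref{eq:race}. This gives $\eta_0l/T_{ab}\le(1+\Lambda\delta^{1/3})/(1+\gamma)$, so $\vartheta_{ab}^l\ge\gamma\vartheta_{ab}^0/3$ by \eqref{eq:angle}. Since $|\rho_{ab}^0|\le\chi\le\delta/\gamma$, we have $\vartheta_{ab}^0\ge\arctan\gamma\ge\gamma/2$. Hence $p_{ab}^l\le\delta/\vartheta_{ab}^l\le6\delta/\gamma^2$, and $s_{ab}^{t+1}=s_{ab}^l\le7\delta/\gamma^2$. This is (P1) at time $t+1$.

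Combining (P1) with \eqref{eq:search} and $k\le1/\gamma$, we get
\begin{equation}\label{eq:entry}
|m_{aj}^l-m_{aj}^0-s_{aa}^l|\le8\delta/\gamma^3=0.4\,r\qquad\text{for good }j\text{ and }l\le\min\{t+1,t_a\}.
\end{equation}
This proves (P2) at time $t+1$ for the neurons with $t_a\ge t+1$.

\medskip\noindent\textbf{Step 3: After the search phase.}
Let $t_a\le t$. For $t_a\le l\le t$ we have $\rho_{aa}^l\ge\delta^{2/3}/2$. By \eqref{eq:coord} and \eqref{eq:speeds}, every coordinate, correct or wrong, satisfies
\begin{equation}\label{eq:push}
\w_a^*[j]\,\bar\h_a^l[j]\ge c\gamma\delta^{4/3}.
\end{equation}
Fix a good $j$. The increments of $s_{aa}$ are at most $C\eta_a^l/\sigma_a$, so \eqref{eq:push} implies
\begin{equation}\label{eq:gain}
m_{aj}^{t+1}\ge m_{aj}^l+c\gamma\delta^{4/3}(s_{aa}^{t+1}-s_{aa}^l)-\delta^3\qquad\text{for }t_a\le l\le t+1 .
\end{equation}

Let $\bar t$ be the first time in $[t_a,t]$ at which $j$ is correct or $a$ is captured, and let $\bar t=t+1$ if there is no such time. During $[t_a,\bar t)$ the coordinate is wrong and the neuron is in transit. By \eqref{eq:coord}, the increments of $m_{aj}$ and $s_{aa}$ then agree, up to $\Lambda\delta^2\eta_a^l$ and the contribution of $\e_a$. From \eqref{eq:entry} and \eqref{eq:transit} we obtain
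\begin{equation}\label{eq:hit}
|m_{aj}^{\bar t}-m_{aj}^0-s_{aa}^{\bar t}|\le0.4\,r+\Lambda\delta^{4/3}\le r/2 .
\end{equation}
If $\bar t=t+1$, this proves (P2) for $j$.

Otherwise $j$ is correct at time $\bar t$, because all good coordinates of a captured neuron are correct. So $m_{aj}^{\bar t}\ge0$. By \eqref{eq:hit}, $m_{aj}^0+s_{aa}^{t+1}\ge-r/2$, and the second case of (P2) does not arise. In the first case, \eqref{eq:hit} gives
\[
m_{aj}^{\bar t}+(s_{aa}^{t+1}-s_{aa}^{\bar t})>r/2,
\]
where both summands are nonnegative. Then \eqref{eq:gain} yields $m_{aj}^{t+1}\ge c\gamma\delta^{4/3}r-\delta^3>0$. This completes the induction.

\medskip\noindent\textbf{Step 4: Exact convergence.}
By \eqref{eq:exit} and \eqref{eq:transit}, every neuron is captured after at most $\Lambda/(\delta\eta_0)\le t_*/2$ steps. Put $D_t=\max_ad_H(\w_a^t,\w_a^*)$, so that $D(\W^t)\le D_t$. By (P2), $D_t\le\delta^2n$ for $t_*/2\le t\le t_*$.

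Let $t\ge t_*$, and suppose that $D_l\le\delta^2n$ for $t_*/2\le l<t$. At these times the off-diagonal overlaps are at most $\mu+4\delta^2$ in size, and $\rho_{aa}^l\ge1/2$. So Corollary~\ref{cor:dec} applies, $\eta_a^l\le2\eta$, and \eqref{eq:speeds} gives $\w_a^*[j]\,\bar\h_a^l[j]\ge c\gamma\lambda$ for every $j$. Before time $t_*/2$, this drift is positive after the search phase, by \eqref{eq:push}. During the search phase it is at least $-\Lambda\delta^2$, by \eqref{eq:hbar} and $|R(\rho_{aa})|\le\cA(\rho_{aa})$. That phase therefore lowers a margin by at most $\Lambda\delta^2\eta_0t_*\le1$, apart from the errors $\e_a$. Since $\gamma\lambda\eta_0t_*\ge c\gamma\delta^{-1/2}$ is large, \emph{every} coordinate, good or not, satisfies
\[
m_{aj}^t\ge-2+c\gamma\lambda\eta_0t-2\eta\sum_{l<t}|\e_a^l[j]|\ge\eta\Bigl(c'\gamma\lambda^2t-2\sum_{l<t}|\e_a^l[j]|\Bigr).
\]
Choose $a$ attaining $D_t$, and sum over its $D_t$ wrong coordinates. Their margins are nonpositive, so \eqref{eq:conc} gives
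\[
c'\gamma\lambda^2tD_t\le2\varepsilon\sum_{l<t}\sqrt{D_t(D_t+D_l)}\le2\varepsilon tD_t+2\varepsilon\sqrt{D_t}\,\Sigma_t,\qquad \Sigma_t:=\sum_{l<t}\sqrt{D_l}.
\]
Because $\varepsilon\le\delta^9$, it follows that
\begin{equation}\label{eq:contract}
\sqrt{D_t}\le\delta\,\Sigma_t/t .
\end{equation}
In particular $D_t\le\delta^2n$. By induction, \eqref{eq:contract} holds for all $t\ge t_*$.

Hence $\Sigma_{t+1}\le(1+\delta/t)\Sigma_t\le\sqrt{1+1/t}\;\Sigma_t$ for $t\ge t_*$. Starting from $\Sigma_{t_*}\le t_*\sqrt n$, we get $\Sigma_t\le\sqrt{nt_*t}$, and therefore $D_t\le\delta^2nt_*/t$. Since $D_t$ is an integer, it vanishes for all $t\ge nt_*$. Finally, $t_*\le1/(\eta\lambda^3)$, and the bound on $v_a^t$ follows from \eqref{eq:vbar} with $\rho_{aa}=1$ and \eqref{eq:conc}.
\end{proof}

It remains to verify the race condition \eqref{eq:race} in the two regimes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
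The gap condition forces $k\le1/\Gamma$. Take $\gamma=c_1\Gamma$, where the constant $c_1\le1/4$ is small enough that $\lambda\le\delta/\gamma$. If $C$ is large, then \eqref{eq:regime} holds. With probability at least $1-2/n$, Theorem~\ref{thm:conc} and Lemma~\ref{lem:init} also hold, with $\varepsilon\le\delta^9$ and $\chi\le\delta^2$. Thus $\arccot(\rho_{ab}^0/\delta)=\pi/2+O(\delta)$.

If $b>a$, then $T_{ab}/T_{aa}=(1+O(\delta))\,v_a^*/v_b^*$, and $v_a^*/v_b^*\ge1+\Gamma$. If $b<a$, then $T_{ab}/T_{bb}=(1+O(\delta))\,\sigma_a/\sigma_b$, and $\sigma_a/\sigma_b\ge1+1/(2k)\ge1+\Gamma/2$. So \eqref{eq:race} holds, and Theorem~\ref{thm:det} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Take $\gamma=n^{-5c}$. For small $c$ and large $C$, all hypotheses of Theorem~\ref{thm:det} other than \eqref{eq:race} hold with probability at least $1-2/n$. They do not depend on the labeling of the teacher's neurons.

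Put $X_{ab}=\sqrt n\,\rho_{ab}^0$. With probability at least $1-1/n$, all $|X_{ab}|\le C\sqrt{\log n}$. Since $\sqrt n\,\delta\asymp1$, on this range $\log T_{ab}$ is a decreasing function of $X_{ab}$ whose slope is at least $c'/\log n$ in size.

For two entries in one row we have $(X_{ab},X_{ab'})=(X+Y,X-Y)$, where $X$ and $Y$ collect the coordinates on which $\w_b^*$ and $\w_{b'}^*$ agree and disagree. These variables are independent, and $\sqrt n\,Y$ is a sum of at least $n/4$ independent signs. Given $X$, and within the above range, the inequality $|\log(T_{ab}/T_{ab'})|\le\gamma$ confines $Y$ to an interval of length $O(\gamma\log n)$. This has probability $O(\gamma\log n+n^{-1/2})$. Two entries in one column are independent, and the same bound holds. There are at most $k^3$ such pairs. So, except with probability $O(n^{-2c}\log n)$, any two entries of $(T_{ab})$ in a common row or column differ by a factor of at least $1+\gamma$.

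Now use the greedy selection of \cite{bgp,ren}: choose the smallest entry, delete its row and column, and repeat. Relabel the columns so that the chosen entries form the diagonal. An off-diagonal entry $T_{ab}$ is deleted when $T_{aa}$ or $T_{bb}$ is chosen, and the chosen entry is smaller than $T_{ab}$. This gives \eqref{eq:race}. The total failure probability is at most $n^{-c}$.
\end{proof}

\subsection{A Conservation Law}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
In case (a), $\h_a^t$ does not depend on $a$. In case (b), $\varphi=(1+\theta)/2$ almost everywhere. The noiseless residual is odd in $\z$ and $\theta(\z^\top\w_a)\z$ is even, so $\h_a^t=\frac12\E[(y-f(\z))\z]$, which again does not depend on $a$. In both cases
\[
\boldsymbol\Delta=\x_a^t/\omega_a-\x_{a'}^t/\omega_{a'}
\]
is constant in time.

Fix $\bu=\pm\w_b^*$ and $\bu'=\pm\w_{b'}^*$. They disagree in at least $0.45n$ coordinates. At each of these, independently, $u_j\Delta_j<0$ with probability $1/2$. By Hoeffding's inequality this happens in at least $n/5$ of them, with probability at least $1-e^{-cn}$.

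Suppose that at such a coordinate $\sign(\omega_a)\w_a^t$ agrees with $\bu$ and $\sign(\omega_{a'})\w_{a'}^t$ agrees with $\bu'$. Then $u_jx_{aj}^t/\omega_a\ge0\ge u_jx_{a'j}^t/\omega_{a'}$, which contradicts $u_j\Delta_j<0$. So each such coordinate contributes an error at every time. A union bound over $a,a',b,b'$ and the signs finishes the proof.
\end{proof}

\section{Concluding Remarks}

We proved that the clipped STE learns all hidden neurons of an incoherent two-layer binary network from a random start, with no spare neurons. For separated output weights the sample size is within a logarithm of the optimal dependence on the dimension, and the last iterate is exact from some time on. With fixed backward weights, the identity and ReLU surrogates cannot specialize even with infinite data. This obstruction is invisible in single-filter models.

Several limitations remain. Algorithm~\ref{alg} differs from the algorithm of \cite{jxy}, so Theorem~\ref{thm:main} does not sharpen their bounds for that algorithm. The exponents hidden in $\mathrm{poly}(k)$ and $n^C$ are large, and we have not optimized them. Our proof uses the shortcut and the exact ridge regression, and we do not know whether either is necessary. Coherent teachers and deeper networks remain open.

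\begin{thebibliography}{99}\small
\bibitem{aubin} B.~Aubin, A.~Maillard, J.~Barbier, F.~Krzakala, N.~Macris, and L.~Zdeborov\'a, \emph{The committee machine: Computational to statistical gaps in learning a two-layers neural network}, NeurIPS, 2018.
\bibitem{bgp} G.~Ben Arous, C.~Gerbelot, and V.~Piccolo, \emph{Stochastic gradient descent in high dimensions for multi-spiked tensor PCA}, arXiv:2410.18162.
\bibitem{bagj} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, \emph{Online stochastic gradient descent on non-convex losses from high-dimensional inference}, J. Mach. Learn. Res., 22 (2021).
\bibitem{bengio} Y.~Bengio, N.~L\'eonard, and A.~Courville, \emph{Estimating or propagating gradients through stochastic neurons for conditional computation}, arXiv:1308.3432.
\bibitem{binaryconnect} M.~Courbariaux, Y.~Bengio, and J.-P.~David, \emph{BinaryConnect: Training deep neural networks with binary weights during propagations}, NeurIPS, 2015.
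\bibitem{dls} A.~Damian, J.~D.~Lee, and M.~Soltanolkotabi, \emph{Neural networks can learn representations with gradient descent}, COLT, 2022.
\bibitem{eamaz} A.~Eamaz, \emph{What does straight-through SGD converge to? Rounded activations and quantized weights}, arXiv:2612.41547.
\bibitem{lsq} S.~K.~Esser, J.~L.~McKinstry, D.~Bablani, R.~Appuswamy, and D.~S.~Modha, \emph{Learned step size quantization}, ICLR, 2020.
\bibitem{friedlander} M.~P.~Friedlander, H.~Jeong, Y.~Plan, and \"O.~Y{\i}lmaz, \emph{NBIHT: An efficient algorithm for 1-bit compressed sensing with optimal error decay rate}, IEEE Trans. Inform. Theory, 68 (2022).
\bibitem{glm} R.~Ge, J.~D.~Lee, and T.~Ma, \emph{Learning one-hidden-layer neural networks with landscape design}, ICLR, 2018.
\bibitem{grwz} R.~Ge, Y.~Ren, X.~Wang, and M.~Zhou, \emph{Understanding deflation process in over-parametrized tensor decomposition}, NeurIPS, 2021.
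\bibitem{goldstein} L.~Goldstein, \emph{Bounds on the constant in the mean central limit theorem}, Ann. Probab., 38 (2010).
\bibitem{golub} G.~H.~Golub and V.~Pereyra, \emph{The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate}, SIAM J. Numer. Anal., 10 (1973).
\bibitem{hubara} I.~Hubara, M.~Courbariaux, D.~Soudry, R.~El-Yaniv, and Y.~Bengio, \emph{Binarized neural networks}, NeurIPS, 2016.
\bibitem{ichikawa} Y.~Ichikawa, S.~Kashiwamura, and A.~Sakata, \emph{High-dimensional learning dynamics of quantized models with straight-through estimator}, arXiv:2510.10693.
\bibitem{jxy} H.~Jeong, J.~Xin, and P.~Yin, \emph{Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization}, arXiv:2505.18113.
\bibitem{bireal} Z.~Liu, B.~Wu, W.~Luo, X.~Yang, W.~Liu, and K.-T.~Cheng, \emph{Bi-Real Net: Enhancing the performance of 1-bit CNNs with improved representational capability and advanced training algorithm}, ECCV, 2018.
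\bibitem{long21} Z.~Long, P.~Yin, and J.~Xin, \emph{Learning quantized neural nets by coarse gradient method for nonlinear classification}, Res. Math. Sci., 8 (2021).
\bibitem{long23} Z.~Long, P.~Yin, and J.~Xin, \emph{Recurrence of optimum for training weight and activation quantized networks}, Appl. Comput. Harmon. Anal., 62 (2023).
\bibitem{marion} P.~Marion and R.~Berthier, \emph{Leveraging the two timescale regime to demonstrate convergence of neural networks}, arXiv:2304.09576.
\bibitem{matsumoto} N.~Matsumoto and A.~Mazumdar, \emph{Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing}, J. ACM, 71 (2024).
\bibitem{nagel} M.~Nagel, M.~Fournarakis, Y.~Bondarenko, and T.~Blankevoort, \emph{Overcoming oscillations in quantization-aware training}, ICML, 2022.
\bibitem{oko} K.~Oko, Y.~Song, T.~Suzuki, and D.~Wu, \emph{Learning sum of diverse features: Computational hardness and efficient gradient-based training for ridge combinations}, arXiv:2406.11828.
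\bibitem{ren} Y.~Ren, E.~Nichani, D.~Wu, and J.~D.~Lee, \emph{Emergence and scaling laws in SGD learning of shallow neural networks}, arXiv:2504.19983.
\bibitem{saad} D.~Saad and S.~A.~Solla, \emph{On-line learning in soft committee machines}, Phys. Rev. E, 52 (1995).
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{yin} P.~Yin, J.~Lyu, S.~Zhang, S.~Osher, Y.~Qi, and J.~Xin, \emph{Understanding straight-through estimator in training activation quantized neural nets}, ICLR, 2019.
\bibitem{ying} Y.~Ying, \emph{Stability and generalization of straight-through estimators for training two-layer quantized neural networks}, arXiv:2609.06430.
\bibitem{zhong} K.~Zhong, Z.~Song, P.~Jain, P.~L.~Bartlett, and I.~S.~Dhillon, \emph{Recovery guarantees for one-hidden-layer neural networks}, ICML, 2017.
\bibitem{zhouge} M.~Zhou and R.~Ge, \emph{How does gradient descent learn features: A local analysis for regularized two-layer neural networks}, arXiv:2406.01766.
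\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Materials}

\section{Concentration Bound for the STE-Gradient}

We use the following symmetry twice. The law of $\z$ is invariant under signed permutations of the coordinates, and a vector fixed by all signed permutations that fix $\bu\in\Q$ is a multiple of $\bu$.

\subsection{Universality of the Moments}

\begin{proof}[Proof of Lemma~\ref{lem:univ}]
The Gaussian vectors are bounded linear combinations of $\bu$ and $\w$ by \eqref{eq:stein} below, so it suffices to bound the differences. Let $S=\{j:u_j\ne w_j\}$ and $p=|S|/n$. Replacing $\bu$ by $-\bu$ if necessary, assume that $p\le1/2$. Put
\[
X=\sum_{j\notin S}w_jz_j,\qquad Y=\sum_{j\in S}w_jz_j .
\]
These are independent, and $\z^\top\w=X+Y$, $\z^\top\bu=X-Y$.

We use the mean central limit theorem \cite{goldstein}: a sum of independent centered variables $U_j$ with total variance $s^2$ is within $L^1$-Wasserstein distance $\sum_j\E|U_j|^3/s^2$ of $\mathcal N(0,s^2)$. It gives a coupling of $(X,Y)$ with its Gaussian version $(X',Y')$ such that $\E|X-X'|+\E|Y-Y'|\le Cn^{-1/2}$. The variables $X'\pm Y'$ are standard normal. By Markov's inequality, for any interval, the probability that it contains exactly one of $X\pm Y$ and $X'\pm Y'$ is $O(n^{-1/4})$. The superlevel sets of $\varphi$ are intervals.

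Hence each of $X$, $Y$, $\theta(X\pm Y)$ and $\varphi(X+Y)$ is within $O(n^{-1/4})$ of its Gaussian version in $L^1$. All of them are bounded in $L^4$, so by interpolation the distance in $L^2$ is $O(n^{-1/12})$. Consequently:
\begin{itemize}
\item[$(*)$] the expectation of a product of at most three of these variables is within $O(n^{-1/12})$ of its Gaussian value.
\end{itemize}
This settles $\E[\theta_{\bu}\theta_{\w}]$. It also settles $\E[\theta_{\bu}\z]$, which equals $\E[\theta_{\bu}\,\z^\top\bu]\,\bu$ by symmetry.

Symmetry also gives $\E[\varphi(\z^\top\w)\z\z^\top]=c_1\I+c_2\w\w^\top$. Testing against $\w$ and taking the trace, we find
\[
c_1+c_2=\E[\varphi(X+Y)(X+Y)^2],\qquad c_1+c_2/n=\E\varphi(X+Y)+O(n^{-1/2}).
\]
So $(*)$ settles $\E[(\z^\top\bu)\bp_{\w}]=c_1\bu+c_2\inner{\bu,\w}\w$.

Finally, let $F=\theta_{\bu}\,\varphi(\z^\top\w)$. The variables $w_jz_j$ are exchangeable within $S$ and within its complement. Hence $\w[j]\,(\E[F\z])[j]$ equals $\E[FX]/(1-p)$ for $j\notin S$, and $\E[FY]/p$ for $j\in S$. By $(*)$, the first expression has error $O(n^{-1/12})$. The second has error $O(n^{-1/24})$ if $p\ge n^{-1/24}$.

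For $0<p<n^{-1/24}$, write
\[
F=\theta_{\w}\varphi(\z^\top\w)+\varphi(0)(\theta_{\bu}-\theta_{\w})+F_1,\qquad
F_1=(\theta_{\bu}-\theta_{\w})\bigl(\varphi(\z^\top\w)-\varphi(0)\bigr).
\]
By symmetry, the terms other than $F_1$ contribute multiples of $\w$ and $\bu$ to $\E[F\z]$, and $(*)$ controls their coefficients. Moreover, $|F_1|\le C|Y|\1_{\{|X|\le|Y|\}}$. The Berry--Esseen theorem gives $\Pr(|X|\le x)\le C(x+n^{-1/2})$, so
\[
|\E[F_1Y]|/p\le C\,\E\bigl[Y^2(|Y|+n^{-1/2})\bigr]/p\le C\sqrt p\le Cn^{-1/48}.
\]
The same bound holds for Gaussian inputs, which completes the proof.
\end{proof}

\subsection{Concentration of a Single Bracket}

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
Let $g'$ be $\theta_{\bu}$ or $\xi/K_\xi$; the case $K_\xi=0$ is trivial. Write $g_i,g_i'$ for the values on sample $i$, and define the leave-one-out quantities
\[
\M_i=N\lambda^2\I+\sum_{l\ne i}\z_l\z_l^\top,\qquad
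\bb_i(g)=\M_i^{-1}\sum_{l\ne i}g_l\z_l,\qquad
\tilde g_i=g_i-\z_i^\top\bb_i(g),
\]
and similarly for $g'$. Put $\ell_i=\z_i^\top\M_i^{-1}\z_i\ge0$. Comparing the ridge objective at $\bb_i(g)$ and at $0$ gives
\begin{equation}\label{eq:ridgenorm}
\|\bb_i(g)\|^2\le\frac1{N\lambda^2}\sum_{l\ne i}g_l^2 .
\end{equation}
Block inversion of $\I+\Z\Z^\top/(N\lambda^2)$ with respect to row and column $i$ has Schur complement $1+\ell_i$. It yields the two identities
\begin{equation}\label{eq:loo}
N[g,g']_N=Y_i+\frac{\tilde g_i\tilde g_i'}{1+\ell_i},\qquad
N[g,g']_N=\sum_{i=1}^N\frac{g_i\tilde g_i'}{1+\ell_i},
\end{equation}
where $Y_i$ does not depend on sample $i$.

\medskip\noindent\textbf{Step 1: Fluctuation.}
Condition on all samples except the $i$-th. Then $\tilde g_i$ and $\tilde g_i'$ are sub-Gaussian, and by \eqref{eq:ridgenorm},
\[
\Bigl\|\frac{\tilde g_i\tilde g_i'}{1+\ell_i}\Bigr\|_{\psi_1}\le C\lambda^{-2}\Bigl(1+\frac1N\sum_{l\ne i}(g_l^2+g_l'^2)\Bigr).
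\]
Consider the Doob martingale of $N[g,g']_N$. The term $Y_i$ cancels from its $i$-th increment. Averaging over the later samples and using the triangle inequality for $\|\cdot\|_{\psi_1}$, we see that this increment has conditional $\psi_1$-norm at most $C\lambda^{-2}(1+V_i)$, where $V_i=\frac1N\sum_{l<i}(g_l^2+g_l'^2)$.

The sequence $V_i$ is predictable and nondecreasing. By Markov's inequality for the exponential moment, it exceeds a suitable constant with probability at most $2e^{-N}$. Stop the martingale when this happens. Bernstein's inequality for martingales with conditionally sub-exponential increments then gives
\[
\bigl|[g,g']_N-\E[g,g']_N\bigr|\le C\lambda^{-2}\sqrt{t/N}
\]
with probability at least $1-4e^{-t}$.

\medskip\noindent\textbf{Step 2: Expectation.}
For the noise, $\E[g,\xi]_N=0$, which proves the second claim. Let $g'=\theta_{\bu}$. By \eqref{eq:loo}, $\E[g,g']_N=\E[g_1\tilde g_1'/(1+\ell_1)]$. Given the other samples, $\ell_1$ has mean $\tr\M_1^{-1}\le n/(N\lambda^2)$ and variance at most $C\|\M_1^{-1}\|_F^2\le Cn/(N\lambda^2)^2$. Also, $g_1\tilde g_1'$ has $L^2$-norm $O(1/\lambda)$. With $P=(1+\tr\M_1^{-1})^{-1}$, the Cauchy--Schwarz inequality gives
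\begin{equation}\label{eq:mean}
\E[g,g']_N=\E[P]\,\E[gg']-\inner{\E[g\z],\E[P\bb_1(g')]}+O(\lambda^{-3}\sqrt n/N).
\end{equation}

Put $\bb^\circ=\E[g'\z]/(1+\lambda^2)$. Then
\[
\bb_1(g')-\bb^\circ=\M_1^{-1}\Bigl(\sum_{l\ge2}(g_l'-\z_l^\top\bb^\circ)\z_l-N\lambda^2\bb^\circ\Bigr).
\]
The summands are independent, with mean $\lambda^2\bb^\circ$ and expected squared norm $O(n)$. Hence $\E\|\bb_1(g')-\bb^\circ\|\le C\lambda^{-2}\sqrt{n/N}$. Since $0\le1-P\le n/(N\lambda^2)$, the vector $\E[P\bb_1(g')]-\bb^\circ$ also has norm at most $C\lambda^{-2}\sqrt{n/N}$. By symmetry this vector is a multiple of $\bu$. Subtracting $[g,g']=\E[gg']-\inner{\E[g\z],\bb^\circ}$ from \eqref{eq:mean} therefore leaves an error of at most
\[
C\lambda^{-2}\bigl(|\E[gg']|+|\E[g\,\z^\top\bu]|\bigr)\sqrt{n/N}+C\lambda^{-3}N^{-1/2}.
\]
Together with Step 1, this proves the first claim.
\end{proof}

\section{The Population Drift}

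\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\kappa=\sqrt{2/\pi}=2\phi(0)$. Almost everywhere, $\varphi$ is a positive mixture, of finite nonzero mass, of the windows $\1_{[-\tau,\tau]}$ with $0<\tau\le1$. We first treat one window.

\medskip\noindent\textbf{Step 1: The brackets.}
Put $x=\rho/\sqrt{1-\rho^2}$. The arcsine law and Gaussian integration by parts give
\begin{equation}\label{eq:stein}
\begin{aligned}
\E[\theta_{\bu}\theta_{\w}]&=\tfrac2\pi\arcsin\rho,\qquad \E[\theta_{\bu}\z]=\kappa\bu,\\
\E[\theta_{\bu}\bp_{\w}]&=\kappa\Bigl(2\Phi\bigl(\tau/\sqrt{1-\rho^2}\bigr)-1\Bigr)\bu-2\phi(\tau)\bigl(2\Phi(\tau x)-1\bigr)\w,\\
\E[(\z^\top\bu)\bp_{\w}]&=\bigl(2\Phi(\tau)-1\bigr)\bu-2\tau\phi(\tau)\rho\,\w .
\end{aligned}
\end{equation}
The cases $\rho=\pm1$ follow by continuity. Hence $\E[\theta_{\bu}\bp_{\w}]-\kappa\E[(\z^\top\bu)\bp_{\w}]=A(\rho)\bu-B(\rho)\w$, where
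\[
A(\rho)=2\kappa\Bigl(\Phi\bigl(\tau/\sqrt{1-\rho^2}\bigr)-\Phi(\tau)\Bigr),\qquad
B(\rho)=2\phi(\tau)\bigl(2\Phi(\tau x)-1-\kappa\tau\rho\bigr).
\]
The function $A$ is even and strictly increasing on $[0,1]$. Uniformly in $\tau$, we have $A(\rho)=\kappa\tau\phi(\tau)\rho^2+O(\rho^4)$ and $B(\rho)=O(|\rho|^3)$.

For general $\varphi$, define $A$, $B$ and $\alpha$ by integrating these two functions and $\kappa\tau\phi(\tau)$ over the mixture. The bracket $[\bp_{\w},\theta_{\bu}]$ contains the further term $\frac{\lambda^2\kappa}{1+\lambda^2}\E[(\z^\top\bu)\bp_{\w}]$. So \eqref{eq:kernels} holds with $\delta>0$ defined by
\[
\alpha\delta^2=\frac{\lambda^2\kappa}{1+\lambda^2}\int\varphi(s)\phi(s)\,ds .
\]

\medskip\noindent\textbf{Step 2: Three inequalities.}
Put $\nu=A(1)-B(1)$ and $\bar K=K/K(1)$. We show that on $[0,1]$,
\begin{equation}\label{eq:three}
B\ge0,\qquad \nu>0,\qquad A-B\ge\nu\bar K .
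\end{equation}
These are preserved by positive mixtures, so it suffices to treat one window. With $c_\tau=2\kappa\tau\phi(\tau)$ and $E=e^{-\tau^2x^2/2}$,
\[
A'=c_\tau\frac{\rho E}{(1-\rho^2)^{3/2}},\qquad B'=c_\tau\Bigl(\frac E{(1-\rho^2)^{3/2}}-1\Bigr).
\]
The sign of $B'$ is that of $3\log(1+x^2)-\tau^2x^2$, which is first positive and then negative. Since $B(0)=0$ and $B(1)=2\phi(\tau)(1-\kappa\tau)>0$, we get $B\ge0$.

Let $g(\rho)=\sqrt{(1-\rho)/(1+\rho)}$ and $G(\rho)=(A-B)(\rho)/c_\tau+1-\rho$. Then $g'=-(1-\rho)(1-\rho^2)^{-3/2}$, so $G'=Eg'$. Also $G(0)=g(0)=1$. Since $0<E<1$ on $(0,1)$, the function $G$ is decreasing, $G\ge g$, and $\nu/c_\tau=G(1)>g(1)=0$.

Next, $1-\bar K(\rho)\ge\sqrt{1-\rho^2}$. Indeed, with $\rho=\sin\vartheta$, this says that
\[
(\pi/2-1)(1-\cos\vartheta)-(\vartheta-\sin\vartheta)\ge0\qquad\text{on }[0,\pi/2].
\]
The left side vanishes at both endpoints, and its derivative $\sin\vartheta\,(\pi/2-1-\tan(\vartheta/2))$ is first positive and then negative. Therefore
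\[
\frac{A-B-\nu\bar K}{c_\tau}=G-G(1)\bar K-(1-\rho)\ge G\,(1-\bar K)-(1-\rho)\ge g\sqrt{1-\rho^2}-(1-\rho)=0 .
\]

\medskip\noindent\textbf{Step 3: The speeds.}
By \eqref{eq:three}, $R\ge0$ on $[0,1]$, so $A+R\ge A\ge c\rho^2$. Since $R(\rho)=O(|\rho|^3)$, there is a constant $\rho_0>0$ such that $A-R\ge\alpha\rho^2/2$ on $[0,\rho_0]$. On $[\rho_0,1]$, the last inequality in \eqref{eq:three} gives
\[
A-R\ge\nu K(\rho_0)\Bigl(\frac1{K(1)}-\frac1{K(1)+\lambda}\Bigr)\ge c\lambda .\qedhere
\]
\end{proof}

\section{The Initialization}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
For fixed parameters, the fraction in (i) and the differences in (ii) and (iii) are averages of $n$ independent bounded variables. In (i) each variable is an indicator with mean at most $r$. In (ii) and (iii) each has mean zero, because $|(\W^*\s)[j]|\le\|\s\|_1\le1$ implies $\E\tilde\w_a(\s)=\W^*\s$, and different neurons are independent. In (iii) each has variance at most $2\|\s\|_1$, because a coordinate of $\tilde\w_a(\s)$ differs from that of $\tilde\w_a(0)$ with probability at most $\|\s\|_1/2$. Bernstein's inequality gives each stated bound with failure probability at most $n^{-C'k}$, where $C'$ can be made arbitrarily large by increasing the constant in $\chi$.

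Take a union bound over the indices, over all $\s,\s'$ with entries in $n^{-2}\mathbb Z$, and over $r\in n^{-1}\mathbb Z\cap[0,2]$. There are at most $n^{Ck}$ choices. Rounding a general $\s$ toward zero onto this grid changes every $(\W^*\s)[j]$ by at most $1/n$. Enlarging $r$ by at most $2/n$ therefore extends (i) to all parameters. By (i), the rounding changes at most a fraction $O(\chi^2)$ of the coordinates of $\tilde\w_a(\s)$. After enlarging the constant in $\chi$, this extends (ii) and (iii) as well.
\end{proof}

\end{document}
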